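# The Fine-Grained Complexity of Attention Optimization with Bounded Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alman and Song showed that, for $n$ tokens in dimension $d=O(\log n)$ with entries bounded by $B=o(\sqrt{\log n})$, the gradient of the one-layer attention loss can be computed in almost linear time. We determine how much of this speed carries over to minimizing that loss. For $d=\Theta(\log n)$ and polylogarithmic $B$, minimization over bounded-entry weights to normalized error $\epsilon$ takes time $\exp(N^{1\pm o(1)})$, where
$$N=d^2\log\Big(1+\frac{B^4}{\epsilon d}\Big).$$
The upper bound is unconditional. The lower bound assumes only that 3SAT on $m$ clauses needs time $2^{m^{1-o(1)}}$. At constant error, the exponent grows with $B$ up to a new threshold $B=(\log n)^{1/4}$, well inside the range where gradients are fast. At inverse-polynomial error, exhaustive search is essentially optimal already for $B=1$.

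## 1 Introduction

Large language models are trained by repeating a forward pass and a backward pass. Alman and Song studied both for one attention layer [AS23, AS24]. They gave $n^{1+o(1)}$-time algorithms when the entries are at most $B=o(\sqrt{\log n})$, and conditional quadratic lower bounds for larger entries.

The gradient in [AS24] belongs to a specific problem, called attention optimization there. The strongest improvement one could hope for is an almost linear, or at least polynomial, algorithm for that problem. The usual NP-hardness results for training do not exclude this. They encode about one Boolean variable per input dimension, and $2^{O(d)}$ is polynomial in $n$ here. So is attention optimization easy whenever its gradient is? If not, how does its cost depend on $B$ and on the accuracy?

We answer both questions. Recent preprints refute the Exponential Time Hypothesis, and with it SETH (see [Ope26, MIT26]). We therefore use the weaker Satisfiability Hypothesis ($\mathsf{SH}$) of Stearns and Hunt [SH90]. Two aspects of the answer are new.

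- To our knowledge, this is the first superpolynomial lower bound for attention optimization in logarithmic dimension. It holds on instances whose gradients take almost linear time throughout the feasible region.
- One formula gives matching upper and lower bounds in $B$ and the error simultaneously. It has a transition at $B^4=\epsilon d$ and none at $B=\sqrt{\log n}$.

### 1.1 Problem Definition

**Definition 1.1 (Attention loss [AS24]).** For $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$, let
$$L(X):=0.5\,\|D(X)^{-1}\exp(A_1XA_2^\top/d)A_3Y-E\|_F^2,$$
where $\exp$ is entrywise and $D(X):=\mathrm{diag}(\exp(A_1XA_2^\top/d)\mathbf 1_n)$. The normalized loss is $\mathcal L(X):=L(X)/(nd)$.

**Definition 1.2 (Approximate Attention Optimization, $\mathsf{AAttOpt}(n,d,B,\epsilon)$).** The inputs $A_1,A_2,A_3,E,Y$ have $O(\log n)$-bit rational entries, with $\|A_2\|_\infty\le B$ and $\|A_3Y\|_\infty,\|E\|_\infty\le1$. Call $X$ *feasible* if $\|A_1X\|_\infty\le B$, and let $\mathrm{OPT}$ be the minimum of $\mathcal L$ over feasible $X$. The goal is to output a feasible $X$ with
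$$\mathcal L(X)\le \mathrm{OPT}+\epsilon.$$
In the *relaxed* problem, the output need not be feasible.

Feasibility is exactly the bounded-entry condition of [AS24]. Throughout, $N:=d^2\log(1+B^4/(\epsilon d))$.

**Definition 1.3.** Functions $d,B,\epsilon$ of $n$ are *admissible* if

- $d=\Theta(\log n)$, $\;1\le B\le(\log n)^{O(1)}$, and $n^{-O(1)}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is the absolute constant of Lemma 5.1;
- they are $O(\log n)$-bit rationals computable in time $\mathrm{poly}(n)$, and $N(2n)=O(N(n))$.

### 1.2 Main Results

**Theorem 1.4 (Lower bound, informal version of Theorem 5.5).** Assume $\mathsf{SH}$, and take admissible parameters with $B^4/\epsilon\ge(\log n)^{\Omega(1)}$. Then $\mathsf{AAttOpt}$ cannot be solved in time $\exp(N^{1-\delta})$ for any constant $\delta>0$. For constant $\epsilon$, the same holds for the relaxed problem.

**Theorem 1.5 (Upper bound, informal version of Theorems A.4 and B.1).** For admissible parameters, $\mathsf{AAttOpt}$ can be solved in randomized time $\exp(O(N))$. The relaxed problem can also be solved in time $\exp(O(d^2\log\log n))$.

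In particular, the problem takes polynomial time when $B^4/\epsilon=O(1)$. The table lists other cases, where an entry $\tau$ means time $\exp((\log n)^{\tau\pm o(1)})$.

| $B$ | $\epsilon$ | $\mathsf{AAttOpt}$ | Relaxed |
|---|---|---|---|
| $(\log n)^\beta$, $0<\beta\le1/4$ | $\epsilon_0$ | $1+4\beta$ | $1+4\beta$ |
| $(\log n)^\beta$, $\beta\ge1/4$ | $\epsilon_0$ | $2$ | $2$ |
| $(\log n)^\beta$, $\beta\ge1/4$ | $n^{-\Theta(1)}$ | $3$ | $2$ |
| $1$ | $n^{-\Theta(1)}$ | $3$ | at most $2$ |

The threshold $B^4=d$ corresponds to the usual transformer scaling, with unit entries and scores divided by $\sqrt d$. Exponent $3$ is the cost of trying every $X$ with $O(\log n)$-bit entries.

The algorithm rests on the fact that $O(B^4/\epsilon)$ randomly chosen columns of an optimal $X$ determine a convex program whose solution is nearly optimal.

The lower bound has to store about $N$ bits in $X$ and check them with a single softmax. At constant error, we store about $B^4$ bits in each row of $X$ through a Hadamard transform. At smaller error, we treat the columns of $X$ as processors that run the same program. The feasibility condition lets us impose their local rules, and the second-order term of the softmax checks their communication.

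**Roadmap.** Section 2 discusses related work, and Section 3 collects preliminaries. Section 4 sketches the algorithms, whose proofs are in the Appendix. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

**Fine-grained Complexity.** Later work extends the bounds of [AS23, AS24] to other dimensions and temperatures [GHS+25], to many heads and layers [SXYY26], and to approximation after preprocessing [HAP+26]. These results concern evaluation at given weights, and their lower bounds are polynomial in $n$.

**Hardness of Training.** Training is NP-hard for three-node networks [BR92] and for single neurons [HSV95, Sim02]. Goel, Klivans, Manurangsi and Reichman [GKMR21] obtained tight bounds for depth-two ReLU networks. Section 5.1 adapts the covering gadget of [HSV95]. Section 5.2 uses routing networks in the manner of [PS94], and the classical idea of enforcing discreteness by a concave penalty [Sah74].

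**Transformer Training.** Gao, Song, Wang and Yin [GSWY23] analyze a Newton method for a regularized form of the same loss, with local guarantees. Chen and Li [CL24] learn attention layers from random examples, and their lower bounds grow with the number of heads. Edelman, Goel, Kakade and Zhang [EGKZ22] bound covering numbers of norm-bounded attention. Our algorithm combines Maurey's sampling argument, used for optimization as in [Bar15], with relative smoothness [LFN18].

## 3 Preliminary

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $e_j$ for a standard basis vector. We use $\log$ for base two, and take $n$ sufficiently large.

Put $R:=B^2$. After replacing $A_2$ by $A_2/B$ and $X$ by $BX$, we have $\|A_2\|_\infty\le1$, and feasibility reads $\|A_1X\|_\infty\le R$. We use this scaling from now on.

The rows of $A_1,A_2,A_3Y,E$ are called queries, keys, values and labels. A *data row* is a query with its label. All our hard instances have $Y=I$.

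### 3.2 Backgrounds on Complexity

**Hypothesis 3.1 ($\mathsf{SH}$ [SH90], randomized form).** For every $\delta>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{O(m^{1-\delta})}$.

**Fact 3.2 (Quasilinear PCP [BS08, Din07], with degree reduction [PY91]).** There are a constant $\eta\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with at most $m(\log m)^{O(1)}$ clauses, each variable occurring $O(1)$ times, such that:

- a satisfiable formula maps to a satisfiable formula;
- an unsatisfiable formula maps to one in which every assignment falsifies at least an $\eta$ fraction of the clauses.

We call the outputs, and disjoint unions of copies of an output, *gap formulas*.

**Fact 3.3 ([Ben65]).** Every permutation of $\{0,1\}^k$ is a composition of $2k-1$ stages, which can be found in time $2^{O(k)}$. Each stage fixes a coordinate $b$ and exchanges some of the pairs $\{z,z\oplus e_b\}$.

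## 4 Proof Sketch for General Upper Bound

View the loss as a function of the score matrix $S=A_1XA_2^\top/d$. Its second derivative is at most five times that of log-sum-exp in absolute value. Hence any guess $S'$ for the optimal scores gives a convex upper bound on the loss. At the optimum, the slack is at most ten times the average KL divergence between the guessed and true attention rows.

The matrix $S$ is an average of $d$ rank-one matrices, one for each column of $X$. Sampling $t$ of them gives divergence $O(R^2/t)$, however many keys there are. After unbiased rounding, each sample takes $O(d)$ bits to describe. When $t>d$, we instead keep all columns and round them more finely. For $t=O(R^2/\epsilon)$ there are $\exp(O(N))$ guesses, and we solve one convex program for each.

For the relaxed problem, we replace the feasible polytope by a box and the loss by a polynomial of polylogarithmic degree.

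## 5 General Lower Bound

In this section $n$ is a power of two, $d=\Theta(\log n)$, and $c>0$ is a sufficiently small constant.

### 5.1 Constant Error

**Lemma 5.1.** There is an absolute constant $\epsilon_0>0$ with the following property. Suppose $R^2\ge\log^2d$, and let $\varphi$ be a gap formula with $M\le c\,d\min\{d,R^2/\log d\}$ clauses. In randomized time $\mathrm{poly}(n)$, one can construct an instance and a number $\theta$ such that

- if $\varphi$ is satisfiable, then $\mathrm{OPT}\le\theta$ with probability at least $0.99$;
- otherwise, $\mathcal L(X)\ge\theta+2\epsilon_0$ for every $X\in\mathbb R^{d\times d}$.

*Proof.* Form a graph with a triangle of literals for each clause and an edge between every two opposite literals. It has $3M$ vertices and maximum degree $\Delta=O(1)$. Its minimum vertex cover has size $2M$ if $\varphi$ is satisfiable, and at least $(2+\eta)M$ otherwise.

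**Layout.** Let $t\le d/2$ be a power of two of order $\min\{d,R^2/\log d\}$, with a small implied constant. Let $h:=\lfloor d/(2(\Delta+1)^2)\rfloor$.

Color the graph properly with $\Delta+1$ colors, and split the color classes into groups of size at most $h$. This gives at most $3M/h+\Delta+1\le t-1$ groups. Let $j(i)\in\{1,\dots,t-1\}$ be the group of vertex $i$, and let $J(i)$ consist of the groups of $i$ and its neighbors.

The set $J(i)$ meets $J(i')$ for fewer than $(\Delta+1)^2h$ other vertices $i'$. So we can greedily choose indices $r(i)\le d/2$ such that distinct vertices with the same index have disjoint sets $J$. Put $\alpha_i:=e_{r(i)}$. Let $\mu_0,\dots,\mu_{t-1}$ be distinct standard basis vectors of $\mathbb R^d$ with indices above $d/2$.

**Keys and values.** Let $d'\in(d/2,d]$ be a power of two. Let $H_0,\dots,H_{t-1}$ be distinct rows of a Hadamard matrix of order $d'$, padded with zeros. Draw independent uniform signs $\xi_j$. Class $j$ consists of $n/t$ copies of the key $k_j:=\xi_jH_j$, each with value $H_j/3$.

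Let $Z\in\mathbb R^{d\times t}$ have columns $Z_j:=Xk_j/d$. A query $a$ gives the distribution $p=\mathrm{softmax}(a^\top Z)$ on classes. With label $\sum_jy_jH_j/3$, where $\|y\|_1\le3$, it contributes $\frac{d'}{18nd}\|p-y\|^2$ to $\mathcal L$. We call $\|p-y\|^2$ its *cost*.

**Data rows.** Put $\gamma:=\eta/12$. The *test* $a\to j$ consists of $\lceil2/\gamma^2\rceil$ rows with query $a$ and $y=e_j$. It *passes* if $p_j\ge1-\gamma$. A failed test costs at least $2$. We include:

- for each vertex $i$, a *vertex row* with query $\alpha_i+\mu_{j(i)}+\mu_0$ and $y=2e_0+e_{j(i)}$;
- for each vertex $i$, the test $\mu_{j(i)}+\mu_0\to j(i)$;
- for each edge $(i,i')$, oriented arbitrarily, the tests $a+\mu_j+\mu_{j'}\to j$ and $-a+\mu_j+\mu_{j'}\to j'$ for both triples
$$(a,j,j')\in\{(\alpha_i,\,j(i),\,j(i')),\ (\alpha_i+\alpha_{i'},\,j(i'),\,0)\}.$$

**Soundness.** Fix any $X$, and put $x_i:=\alpha_i^\top(Z_{j(i)}-Z_0)$. If both tests of a triple pass, adding the two score inequalities gives $a^\top(Z_j-Z_{j'})>0$. If all four tests of an edge pass, adding again gives $x_i+x_{i'}>0$. So the vertices with $x_i>0$, together with one endpoint of each edge having a failed test, form a vertex cover.

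Since $1-p_{j(i)}\ge p_0$, a vertex row costs at least
$$(2-p_0)^2+p_0^2\ge\max\{2,\,4-4p_0\}.$$
Suppose $x_i>0$ and the test of vertex $i$ passes. The ratio $p_0/p_{j(i)}$ in the vertex row is $e^{-x_i}$ times the ratio in the test, so it is at most $\gamma/(1-\gamma)$. Hence $p_0\le\gamma$.

Thus every vertex with $x_i>0$ costs at least $4-4\gamma$, counting its test, whether or not that test passes. If $\varphi$ is unsatisfiable, the total cost is at least
$$6M+(2-4\gamma)(2+\eta)M\ge(10+\eta)M.$$

**Completeness.** Fix a cover of size $2M$ and a large constant $C$. Define $Z^*$ as follows, with all other entries zero.

- Entry $(r(i),j(i))$ is $6C$ if $i$ is in the cover, and $-2C$ otherwise.
- For the other $j\in J(i)$, entry $(r(i),j)$ is that number minus $2C$.
- The row selected by $\mu_j$ has $\ln t+26C$ in column $j$, for $j\ge1$. The row selected by $\mu_0$ has $\ln t+25C$ in column $0$.

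The layout ensures that no entry is defined twice. Every triple has $a^\top(Z^*_j-Z^*_{j'})\ge2C$.

In each test, the target beats the other named class by at least $C$, and every remaining class by at least $\ln t+C$. The same is true in each vertex row, where the winner is $j(i)$ for cover vertices and $0$ for the rest. The total cost is therefore
$$4\cdot2M+2\cdot M+O(e^{-C}M)\le(10+\eta/2)M.$$

The matrix $X^*:=(d/d')\sum_jZ_j^*k_j^\top$ realizes $Z^*$, and $Z^*$ does not depend on the signs $\xi_j$. By Hoeffding's inequality and a union bound, $\|X^*\|_\infty=O(\sqrt{t\log d})$ with probability at least $0.99$. Each query is a signed sum of at most four basis vectors, so $X^*$ is then feasible by the choice of $t$.

Finally, repeat the list of $\Theta(M)$ data rows as often as it fits into $n$ rows. Pad with zero queries, whose cost does not depend on $X$. The cost gap $\eta M/2$ becomes a constant gap in $\mathcal L$. ∎

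### 5.2 Small Error

Let $h,w$ be powers of two, and let $t\ge4$ be a power of four. Put $P:=htw$ and $g:=\log P$. An *array* is a function $U:\{0,1\}^g\to\{0,1\}$. We use three kinds of array equations, each imposed at every position $z$:
$$U(z)=C(z),\qquad U(z)=\mathrm{NAND}(U'(z),U''(z)),\qquad U(z)=U'(z\oplus e_b).$$
Here $C$ is a given array. We call these constant, NAND and shift equations.

**Lemma 5.2.** From a gap formula with at most $P/3$ clauses, one can construct in time $\mathrm{poly}(P)$ a system of $O(g)$ equations in $O(g)$ arrays such that

- if the formula is satisfiable, the system has a solution;
- otherwise, every choice of arrays violates $\Omega(P)$ pairs (equation, position).

*Proof.* By taking disjoint copies, assume that there are between $P/6$ and $P/3$ clauses. Place the variables at distinct positions of an array $U_0$. Split the clauses into $O(1)$ families, each consisting of variable-disjoint clauses. Within each family, give the clauses distinct positions.

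For each family and each $k\le3$, some permutation moves the $k$-th variable of every clause to that clause's position. Apply Fact 3.3. A stage chooses between $U(z)$ and $U(z\oplus e_b)$ according to a constant array, so it takes $O(1)$ equations. Another $O(1)$ equations require all clauses of the family to be true, using constant arrays for the literal signs and unused positions.

If $U_0$ falsifies a clause, then an equation is violated at the clause's position or on one of its three routing paths. Each pair (equation, position) serves at most one clause. The claim follows from Fact 3.2. ∎

Index the coordinates of $\mathbb R^t$ by $l\in\{0,1\}^{\log t}$, and put $\chi_0:=\mathbf 1_t$. For $1\le b\le\log t$, let $\chi_b(l):=(-1)^{l_b}$, and let $\Pi_b$ exchange coordinates $l$ and $l\oplus e_b$. Let $\mathcal F$ be the set of the following $O(\log t)$ functions of $q\in\mathbb R^t$:
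$$\langle q,\chi_b\rangle/t\quad(b\ge0),\qquad \|q\|^2/t,\qquad \langle q,q+\Pi_bq\rangle/t\quad(b\ge1).$$

**Lemma 5.3.** From the system of Lemma 5.2, one can construct the following in time $\mathrm{poly}(h,2^{t+w})$:

- a polytope $\mathcal K=\{x\in\mathbb R^D:|\langle a,x\rangle|\le1\ \forall a\in\mathcal A\}$, where $D=t+O(gh)$ and $|\mathcal A|\le2^t+gh\,2^{O(w)}$;
- a function on matrices $W\in\mathbb R^{D\times t}$ with columns in $\mathcal K$,
$$Q(W)=Q_0+\frac{C_0}h\sum_{i=1}^Tc_iF_i(W^\top a_i),$$
where $C_0>0$ is an absolute constant, $T=O(g^2h)$, $|c_i|\le1$, $F_i\in\mathcal F$, and $|\langle a_i,x\rangle|\le1$ on $\mathcal K$.

All the vectors have $O(w)$-bit rational entries. The minimum of $Q$ is $0$ if the formula is satisfiable, and $\Omega(4^{-w}/g)$ otherwise.

*Proof.* Split a position into an index $r$ with $h$ values, a column index $l$ with $t$ values, and a bit index with $w$ values. An array then consists of $w$-bit words $U[r,l]$. Identify words with the multiples of $\sigma:=2^{-w-1}$ in $[0,1/2)$.

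The polytope $\mathcal K$ is a product of intervals and of the two gadgets below. Column $l$ of $W$ has a coordinate $x_{U,r,l}\in[-1,1]$ for each array $U$ and each $r$.

**Table gadget.** Let $\mathcal R$ be a nonempty relation on at most three words. The gadget is the convex hull of the points $\pm(1,v,\|v\|^2)$ for $v\in\mathcal R$, written in a basis of their span. It has dimension at most five, so it has $2^{O(w)}$ facets with $O(w)$-bit coefficients.

Write a point of the gadget as $(s,u,m)=\sum_v\lambda_v(1,v,\|v\|^2)$ with $\sum_v|\lambda_v|\le1$. The positive $\lambda_v$ have total mass at least $s$, and the negative ones have total mass at most $(1-s)/2$. We have
$$m-\|u\|^2\ \ge\ \sum_v\lambda_v\|v-u\|^2\ \ge\ \mathrm{dist}(u,\mathcal R)^2-6(1-s),$$
where the first step follows by expanding and using $s\le1$, and the second step uses the mass bounds and $\|v-u\|^2\le4$.

To require that a tuple $x$ lie in $\mathcal R$, we use a fresh gadget and the penalty
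$$m-\|u\|^2+6(1-s)+\|x-u\|^2\ \ge\ \tfrac12\,\mathrm{dist}(x,\mathcal R)^2.\tag{1}$$
It can be made zero when $x\in\mathcal R$.

**Address gadget.** This is the $\ell_1$ unit ball in $\mathbb R^t$. Let $y$ be its point in column $l$, and put
$$\psi_l:=\sum_{b=0}^{\log t}\big(1-\chi_b(l)\langle\chi_b,y\rangle\big).$$
Let $\tau:=1+\log t$. The sum $\sum_b\chi_b(l)\chi_b(l')$ equals $\tau$ for $l'=l$, and has absolute value at most $\tau-2$ otherwise. Therefore
$$\psi_l\ge\tau-\tau y_l-(\tau-2)(1-|y_l|)\ge2(1-y_l)\ge\|y-e_l\|_1.$$
For a constant array $C$, let $C_r:=(C[r,l'])_{l'}\in[0,1/2)^t$. Then $|\langle C_r,y\rangle-C[r,l]|\le\min\{1,\psi_l\}$, and so
$$(x_{U,r,l}-\langle C_r,y\rangle)^2+\psi_l\ \ge\ \tfrac12(x_{U,r,l}-C[r,l])^2.\tag{2}$$
The left side vanishes when $y=e_l$ and $x_{U,r,l}=C[r,l]$.

**Objective.** For each pair $(r,l)$, add the following penalties:

- for each array, penalty (1) requiring $x_{U,r,l}$ to be a word;
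- for each NAND equation and each shift of the bit index, penalty (1) with the corresponding relation;
- for each shift of $r$ or $l$, the squared difference of the two coordinates that should agree;
- for each constant equation, penalty (2).

Let $Q$ be their sum divided by $ht$. Averaged over $l$, each penalty is a constant plus $O(g)$ terms of the required form. Linear forms are halved where necessary to bound them by $1$. For shifts of $l$, we use the identity
$$4\langle q,\Pi_bq'\rangle=\langle q+q',\Pi_b(q+q')\rangle-\langle q-q',\Pi_b(q-q')\rangle.$$

All penalties are nonnegative, and a solution of the system gives $Q=0$.

Now let the formula be unsatisfiable, and round each $x_{U,r,l}$ to the nearest word. By Lemma 5.2, $\Omega(P/w)=\Omega(ht)$ word equations are violated. Call a coordinate *bad* if rounding moves it by more than $\sigma/4$. A bad coordinate has penalty $\Omega(\sigma^2)$ and occurs in $O(g)$ word equations. A violated word equation with no bad coordinate has penalty $\Omega(\sigma^2)$ itself. Hence $Q=\Omega(\sigma^2/g)$. ∎

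We now realize $Q$ as an attention loss.

**Lemma 5.4.** Put $\Gamma:=4^w\log^6d$, and suppose that

- $t\le d/2$ and $t,w\le c\log n$;
- $\epsilon\ge n^{-O(1)}$, $\;4\epsilon\Gamma^2\le1$, and $16\epsilon\Gamma t\le R^2$;
- $\varphi$ is a gap formula with at most $c\,dtw/\log d$ clauses.

Then one can construct an instance and a number $\theta$ in time $\mathrm{poly}(n)$ such that $\mathrm{OPT}\le\theta$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\ge\theta+2\epsilon$ otherwise.

*Proof.* Apply Lemmas 5.2 and 5.3 with $h=\Theta(d/\log d)$ chosen so that $D\le d$. Then $g=O(\log d)$. Choose a power of two $\rho$ with $\epsilon\Gamma\le\rho^2<4\epsilon\Gamma$. By assumption, $\rho^2\le1/\Gamma$ and $2\rho\sqrt t\le R$.

**Queries.** The queries are the vectors in $\mathcal A$ and the vectors $a_i$, padded with zeros. Thus $X$ is feasible exactly when the first $D$ coordinates of each column lie in $R\mathcal K$.

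Form $t$ disjoint groups of $\lfloor d/t\rfloor$ columns. Let column $l$ of $W$ be the average of group $l$, restricted to these coordinates and divided by $R$. As $X$ ranges over the feasible matrices, $W$ ranges over all matrices with columns in $\mathcal K$. Every query $a$ has $q:=W^\top a\in[-1,1]^t$.

**Keys.** For $z\in[-1,1]^t$, take the key with entry
$$\frac{\rho d}{R\sqrt t\,\lfloor d/t\rfloor}\,z_l$$
throughout group $l$, and zero outside the groups. Its entries are at most $2\rho\sqrt t/R\le1$ in absolute value, and its score is $\rho\langle q,z\rangle/\sqrt t$.

We use a null class of keys with $z=0$, and one class for each $F\in\mathcal F$:

| $F(q)$ | Distribution of $z$ in the class |
|---|---|
| $\langle q,\chi_b\rangle/t$ | the single point $\rho\chi_b/(2\sqrt t)$ |
| $\langle q,q\rangle/t$ | uniform on $\{\pm1\}^t$ |
| $\langle q,q+\Pi_bq\rangle/t$ | uniform on $\{z\in\{\pm1\}^t:\Pi_bz=z\}$ |

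Add dummy classes with zero keys and zero values until the number of classes $G=O(\log t)$ is a power of two. Give each class $n/G$ keys. Since $2^t$ divides $n/G$, the distributions are realized exactly.

In the three cases, the mean exponentiated score is
$$e^{\rho^2F(q)/2},\qquad\prod_l\cosh\frac{\rho q_l}{\sqrt t},\qquad\prod_{\{l,\,l\oplus e_b\}}\cosh\frac{\rho(q_l+q_{l\oplus e_b})}{\sqrt t}.$$
Each of these equals $1+\rho^2F(q)/2+O(\rho^4)$, uniformly over $q\in[-1,1]^t$.

**Values and labels.** Reserve $\lfloor d/G\rfloor$ value coordinates for each $F$. On them, the value is $1$ for class $F$, $-1$ for the null class, and $0$ otherwise. Unreserved coordinates are zero. The attention output on the coordinates of $F$ is $\rho^2F(q)/(2G)+O(\rho^4)$.

Give query $a_i$ the label $-c_i$ on the coordinates of $F_i$, and zero elsewhere. Its loss divided by $d$ is a constant plus
$$\frac{\lfloor d/G\rfloor}{2Gd}\,\rho^2c_iF_i(W^\top a_i)+O(\rho^4).$$
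Give the queries in $\mathcal A$ label zero. There are at most $n/2$ of them, and each has loss $O(d\rho^4)$. Repeat the other $T$ data rows equally often until they fill at least $n/4$ rows, and pad with zero rows.

For every feasible $X$, we obtain
$$\mathcal L(X)=\mathcal L_0+\lambda\rho^2Q(W)+O(\rho^4),\qquad\lambda=\Omega(G^{-2}g^{-2})=\Omega(\log^{-4}d),$$
where $\mathcal L_0$ is explicit. By Lemma 5.3, the two cases are separated by
$$\Omega(\rho^24^{-w}\log^{-5}d)-O(\rho^4)\ \ge\ 2\rho^2/\Gamma\ \ge\ 2\epsilon,$$
where the first step uses $\rho^2\le1/\Gamma$ and large $d$, and the second step uses $\rho^2\ge\epsilon\Gamma$. ∎

### 5.3 Putting It Together

**Theorem 5.5 (Formal version of Theorem 1.4).** Let $d,B,\epsilon$ be admissible, with $B^4/\epsilon\ge(\log n)^\beta$ for a constant $\beta>0$. Assuming $\mathsf{SH}$, for every constant $\delta>0$, no bounded-error algorithm solves $\mathsf{AAttOpt}(n,d,B,\epsilon)$ in time $\mathrm{poly}(n)\exp(N^{1-\delta})$. If $\epsilon\ge\log^{-13}d$, the same holds for the relaxed problem.

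*Proof.* We have $N=O(d\min\{R^2/\epsilon,\ d\log(d/\epsilon)\})$. We check in three cases that we can encode gap formulas with $N/(\log d)^{O(1)}$ clauses.

- If $\epsilon\ge\log^{-13}d$, then $R^2\ge d^{\Omega(1)}$, and Lemma 5.1 applies.
- If $d^{-4}\le\epsilon<\log^{-13}d$, apply Lemma 5.4 with $w=1$ and $t=\Theta(\min\{d,R^2/(\epsilon\log^6d)\})$.
- If $\epsilon<d^{-4}$, apply Lemma 5.4 with $t=\Theta(d)$ and $w=\Theta(\log(1/\epsilon))$, chosen so that $4^w\le\epsilon^{-1/4}$ and $w\le c\log n$. Both $\epsilon\Gamma^2$ and $\epsilon\Gamma t$ are then $o(1)$.

By Fact 3.2, we can therefore encode every 3-CNF formula with at most $N/\log^{C}d$ clauses, for some constant $C$.

Given a formula with $m$ clauses, choose the least power of two $n$ for which this bound is at least $m$. Admissibility gives $N=m^{1+o(1)}$. Moreover, $N=\Omega((\log n)^{1+\min\{\beta,1\}})$, so $\mathrm{poly}(n)=\exp(m^{1-\Omega(1)})$.

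Run the assumed algorithm and evaluate the loss of its output to within $\epsilon/4$. With bounded error, the loss is at most $\theta+\epsilon$ for a satisfiable formula, and at least $\theta+2\epsilon$ otherwise. This decides satisfiability in time $\exp(m^{1-\Omega(1)})$, contradicting $\mathsf{SH}$. Soundness in Lemma 5.1 holds for all $X$, which gives the claim about the relaxed problem. ∎

## 6 Conclusion

Under $\mathsf{SH}$, the almost linear gradient algorithm of [AS24] does not extend to a polynomial-time algorithm for attention optimization, even at $B=(\log n)^{0.01}$ and constant error. A training method that spends polynomial time per step, and guarantees a feasible $\epsilon$-optimal output, needs $\exp(N^{1-o(1)})$ steps in the worst case.

Our upper and lower bounds differ by a factor $N^{o(1)}$ in the exponent. The proof in Section 5.2 uses feasibility of the output, so the dependence of the relaxed problem on $\epsilon$ remains open when $B<(\log n)^{1/4}$.

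## Appendix

**Roadmap.** Section A gives the algorithm for $\mathsf{AAttOpt}$. Section B gives the algorithm for the relaxed problem.

## A Running Time via Sampling Columns

For $s\in\mathbb R^n$, let $\Lambda(s):=\ln\sum_je^{s_j}$. For a score matrix $S\in\mathbb R^{n\times n}$, let $f(S)$ be the normalized loss, and let $\Phi(S)$ be the average of $\Lambda$ over the rows. Define
$$\mathcal D(S,S'):=\Phi(S)-\Phi(S')-\langle\nabla\Phi(S'),S-S'\rangle,$$
$$\mathcal U_{S'}(S):=f(S')+\langle\nabla f(S'),S-S'\rangle+5\mathcal D(S,S').$$

**Lemma A.1.** The function $\mathcal U_{S'}$ is convex, and $f(S)\le\mathcal U_{S'}(S)\le f(S)+10\mathcal D(S,S')$.

*Proof.* Convexity follows from that of $\Phi$. Consider one row, with attention distribution $p$, and a direction $u\in\mathbb R^n$. An output coordinate $o=\mathbb E_p[v]$ has derivatives
$$o'=\mathrm{Cov}_p(v,u),\qquad o''=\mathbb E_p[(v-o)(u-\mathbb E_pu)^2].$$
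Thus $(o')^2\le\mathrm{Var}_p(u)$ and $|o''|\le2\mathrm{Var}_p(u)$. For a label entry $y$, the second derivative of $(o-y)^2/2$ has absolute value at most $5\mathrm{Var}_p(u)$. The second derivative of $\Lambda$ equals $\mathrm{Var}_p(u)$. Hence both $5\Phi+f$ and $5\Phi-f$ are convex, which gives the two inequalities. ∎

**Lemma A.2.** Let $S'=S+\Xi$, where every entry $\xi$ of $\Xi$ satisfies $\mathbb E\xi=0$ and $\mathbb Ee^{2\xi}\le e^\kappa$. The entries may be dependent. Then $\mathbb E\,\mathcal D(S,S')\le\kappa$.

*Proof.* Consider a row $s$ with noise vector $\xi$, and put $p:=\nabla\Lambda(s)$. We have
$$\begin{aligned}\Lambda(s)-\Lambda(s+\xi)+\langle\nabla\Lambda(s+\xi),\xi\rangle&\le\Lambda(s)-2\Lambda(s+\xi)+\Lambda(s+2\xi)\\&\le\ln\sum_jp_je^{2\xi_j}-2\langle p,\xi\rangle,\end{aligned}$$
where the first step uses convexity at $s+\xi$, and the second step uses convexity at $s$. Take expectations and apply Jensen's inequality. ∎

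Let $\mathcal B:=\{A_1x:\|A_1x\|_\infty\le R\}$. This is a symmetric convex body of dimension $k\le d$. We assume $k\ge1$, since otherwise the loss is constant.

**Lemma A.3.** Let $n^{-O(1)}\le\delta\le1$. In time $(2/\delta)^{O(d)}\mathrm{poly}(n)$, one can construct a set $\mathcal N\subseteq2\mathcal B$ of size $(2/\delta)^{O(d)}$ such that, with probability at least $0.99$, every $q\in\mathcal B$ lies in the convex hull of $\mathcal N\cap(q+2\delta\mathcal B)$.

*Proof.* Use the norm with unit ball $\mathcal B$. The body $2\mathcal B$ has a $\delta/2$-net of size at most $(9/\delta)^k$. A ball of radius $\delta/2$ around any point of $2\mathcal B$ contains at least a $(\delta/8)^k$ fraction of its volume. So $(2/\delta)^{O(d)}$ nearly uniform samples from $2\mathcal B$, drawn as in [DFK91], form a $\delta$-net $\mathcal N$ with the required probability.

Suppose a linear functional $\phi$ of dual norm one satisfies $\phi(z)<\phi(q)$ for all $z\in\mathcal N\cap(q+2\delta\mathcal B)$. Choose $u\in\mathcal B$ with $\phi(u)=1$, and a net point $z$ within distance $\delta$ of $q+\delta u$. Then $z\in q+2\delta\mathcal B$ and $\phi(z)\ge\phi(q)$, a contradiction. ∎

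**Theorem A.4 (Formal version of Theorem 1.5, first part).** For admissible parameters, $\mathsf{AAttOpt}$ can be solved with probability at least $0.99$ in time $\exp(O(N))$.

*Proof.* Put $t:=\lceil160R^2/\epsilon\rceil$. Write the optimal scores as $S^*=\frac1d\sum_{l=1}^dq_lk_l^\top$, where $q_l\in\mathcal B$ and $k_l$ is column $l$ of $A_2$. By Lemma A.3, each $q_l$ has an unbiased random rounding $\tilde q_l\in\mathcal N$ with $\|\tilde q_l-q_l\|_\infty\le2\delta R$. Define $S'$ as follows.

- If $t\le d$, take $\delta=1$. Let $S'$ be the average of $t$ independent samples $\tilde q_lk_l^\top$, with $l$ uniform. Each sample has entries in $[-2R,2R]$.
- If $t>d$, take $\delta=\sqrt{d/t}$. Let $S'=\frac1d\sum_l\tilde q_lk_l^\top$, with independent roundings.

In both cases, Hoeffding's lemma gives the hypothesis of Lemma A.2 with $\kappa=8R^2/t\le\epsilon/20$. Hence some outcome has $\mathcal D(S^*,S')\le\epsilon/20$.

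The outcomes lie in a list that does not depend on $S^*$. Its size is at most $(d|\mathcal N|)^t$ in the first case and $|\mathcal N|^d$ in the second. Both are $\exp(O(N))$.

For each $S'$ in the list, minimize $\mathcal U_{S'}(A_1XA_2^\top/d)$ over feasible $X$ to within $\epsilon/4$. This is a convex program over $\mathcal B^d$, so the ellipsoid method solves it in time $\mathrm{poly}(n)$. By Lemma A.1, one of the solutions has loss at most $\mathrm{OPT}+3\epsilon/4$. Evaluate all their losses to within $\epsilon/8$ and return the best. Since $N=\Omega(\log n)$, the total time is $\exp(O(N))$. ∎

## B Running Time of the Relaxed Problem via Polynomial Method

**Theorem B.1 (Formal version of Theorem 1.5, second part).** For admissible parameters, the relaxed problem can be solved in time $\exp(O(d^2\log\log n))$.

*Proof.* In polynomial time, choose linearly independent rows $a_1,\dots,a_k$ of $A_1$ such that every row is a combination of them with coefficients in $[-2,2]$. This is a 2-approximate barycentric spanner [AK04].

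The loss depends only on the matrix $Z\in\mathbb R^{k\times d}$ with rows $a_i^\top X$. Every $Z$ comes from some $X$, and every feasible $X$ has $Z\in[-R,R]^{k\times d}$. So it suffices to minimize over this box.

Each score is a linear form in $Z$ whose coefficients have $\ell_1$ norm at most $2d$. If the entries of $Z$ have imaginary parts at most $1/(2d)$ in absolute value, then those of the scores are at most $1$. The softmax denominators then have positive real part, and every output has modulus at most $1/\cos1<2$. Hence the loss extends analytically, with modulus at most $5$, to the product of the Bernstein ellipses of $[-R,R]$ with parameter $\varrho:=1+1/(2dR)$.

Apply the coefficient and aliasing bounds of [Tre13, Chapters 4 and 8] in each variable. The Chebyshev coefficient with multi-index $\nu$ is at most $5\cdot2^{d^2}\varrho^{-\|\nu\|_1}$ in absolute value. Interpolation with degree $K$ in each variable therefore has error $(O(dR))^{d^2}\varrho^{-K}$. This is at most $\epsilon/8$ for some $K=(\log n)^{O(1)}$. The interpolant can be computed to the same accuracy in time $K^{O(d^2)}\mathrm{poly}(n)$.

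A system of $s$ polynomial inequalities of degree $K'$ in $v$ real variables can be decided in time $(sK')^{O(v)}$ times a polynomial in the bit length [Ren92]. Here $s=O(d^2)$, $K'\le d^2K$ and $v\le d^2$. Binary search on the value, and then on each coordinate, finds a point with loss at most $\mathrm{OPT}+\epsilon$ in the stated time. ∎

## References

- [AK04] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC 2004.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [AS24] J. Alman, Z. Song. The fine-grained complexity of gradient computation for training large language models. 2024.
- [Bar15] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC 2015.
- [Ben65] V. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. 1965.
- [BR92] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. Neural Networks, 1992.
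- [BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput., 2008.
- [CL24] S. Chen, Y. Li. Provably learning a multi-head attention layer. 2024.
- [DFK91] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM, 1991.
- [Din07] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
- [EGKZ22] B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML 2022.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [GKMR21] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS 2021.
- [GSWY23] Y. Gao, Z. Song, W. Wang, J. Yin. A fast optimization view: reformulating single layer attention in LLM based on tensor and SVM trick, and solving it in matrix multiplication time. 2023.
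- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [HSV95] K.-U. Höffgen, H.-U. Simon, K. Van Horn. Robust trainability of single neurons. JCSS, 1995.
- [LFN18] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.
- [MIT26] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
- [Ope26] OpenAI. The Exponential Time Hypothesis is false. Preprint, 2026.
- [PS94] A. Polishchuk, D. Spielman. Nearly-linear size holographic proofs. STOC 1994.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
- [Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput., 1992.
- [Sah74] S. Sahni. Computationally related problems. SIAM J. Comput., 1974.
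- [SH90] R. Stearns, H. Hunt III. Power indices and easier hard problems. Math. Systems Theory, 1990.
- [Sim02] J. Šíma. Training a single sigmoidal neuron is hard. Neural Computation, 2002.
- [SXYY26] B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
- [Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
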